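# Monotone Verification across Laboratories: Sharp Bounds and Optimal Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Several laboratories sample the same distribution. Each verifies some of its measurements, and verifies large values more readily than small ones. We ask what the laboratories reveal jointly, and how fast it can be learned. They turn out to be equivalent to one pooled laboratory whose log verification curve has, at every point, the smallest of their slopes. The resulting sharp bounds can collapse to a point when existing bounds are wide. A linear program with no tuning parameter gives confidence bounds that are valid in every finite sample, without smoothness assumptions. If the verification curves happen to have $\beta>1$ derivatives, the upper confidence bound approaches the sharp bound with exponent $\min\{(\beta-1)/(2\beta+1),\,2/5\}$, and the lower one with exponent $\min\{(\beta-1)/(2\beta+1),\,1/3\}$. Both exponents are optimal. The optimal exponent for estimation with known smoothness is $(\beta-1)/(2\beta+1)$. Thus validity without smoothness costs nothing in the exponent exactly when $\beta\le 7$ for the upper bound, and exactly when $\beta\le4$ for the lower bound.

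## 1. Introduction

In the mixture models of Horowitz and Manski (1995), an observation may or may not come from the distribution of interest, $F$. Lambert and Tierney (1997) and Sherman (2002) study data in which some observations are verified to come from $F$; see also Dominitz and Sherman (2004). Their leading example, pollutant concentrations in the Love Canal, has two special features. Soil samples were assigned to laboratories at random, so every laboratory faced the same $F$. And a large concentration is plausibly easier to verify than a small one.

Sherman (2002) turns the second feature into an inequality between means and intersects the resulting intervals across laboratories. This leaves information unused. The ratio of two laboratories' verified densities is the ratio of their verification curves. Wherever that ratio rises, the first curve must rise at least as fast, and wherever it falls, the second must. Each laboratory therefore exposes part of the other's verification bias, over a different range of concentrations. How much of the bias can be removed by combining all these corrections? How much of the removal can be certified from a sample?

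We answer both questions. Exactly the part of the bias that is common to all laboratories survives. The sharp bounds depend on derivatives of the verification curves, so unlike the intersected bounds they cannot be estimated at rate $n^{-1/2}$. For curves with $\beta$ derivatives the best exponent is
$$\gamma=\frac{\beta-1}{2\beta+1}.$$
A researcher who uses bounds to avoid untestable assumptions will not want to assume a value of $\beta$. We call a confidence bound *honest* if it is valid for all monotone verification curves, and we construct one honest procedure that has the best exponent for every $\beta>1$. The table lists the optimal exponents $e$. In each case the rate is $n^{-e}$ up to a logarithmic factor.

| | Upper bound | Lower bound |
|---|---|---|
| Estimation, smoothness known | $\gamma$ | $\gamma$ |
| Honest confidence bound | $\min\{\gamma,2/5\}$ | $\min\{\gamma,1/3\}$ |
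| The two agree if and only if | $\beta\le7$ | $\beta\le4$ |

The closest identification results are the envelope bounds under an independent instrument (Manski, 2003; Kitagawa, 2021) and the stochastic dominance and exclusion bounds of Blundell, Gosling, Ichimura, and Meghir (2007). Those bounds are valid in our model, but even in combination they are not sharp for it. Taking the smallest logarithmic slope is the natural meet in the likelihood ratio order, and we make no claim to that operation. See Müller and Scarsini (2006) on lattices of distributions, and Dümbgen and Mösching (2023) on this order and its stability under weak limits.

On the statistical side, one-sided inference without smoothness goes back to Donoho (1988). Confidence sets built from inequalities on all intervals appear in Dümbgen and Spokoiny (2001) and Davies, Kovac, and Meise (2009). The latter paper obtains the rate $(\log n/n)^{2/5}$ for the height of each of finitely many nondegenerate peaks. Armstrong (2014) obtains adaptive rates for conditional moment inequalities, which match the optimal estimation rates up to two derivatives. In our problem the errors from an unbounded number of possibly degenerate peaks add up. Controlling this sum is the main new step, and it is why plain interval counts keep benefiting from smoothness up to seven derivatives. One of our impossibility proofs uses the moment matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

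Section 2 sets out the model and Section 3 derives the sharp bounds. Section 4 constructs the confidence bounds and states their rates and optimality. Section 5 gives an example, and Section 6 concludes. The asymptotic results are proved in the appendix.

## 2. Mixture Models with Several Laboratories

Let $X\in\{1,\dots,k\}$ denote the laboratory, where $k\ge2$ is fixed. The outcome of interest $Y_1$ takes values in $[0,1]$ and has distribution $F$. We observe $X$, a verification indicator $V$, and
$$Y=Y_1Z+Y_0(1-Z),$$
where $Z$ is a binary selection indicator and $Y_0$ is a spurious measurement. We keep the assumption labels of Sherman (2002).

A1. $\mathbb P\{V=1\mid X=j\}>0$ for each $j$.

A2. $V=1$ implies $Z=1$.

A5. $Y_1$ is independent of $X$.

B4. Each verification curve $v_j(y)=\mathbb P\{V=1\mid Y_1=y,X=j\}$ is nondecreasing.

These four assumptions define the corruption model, and by a *model* we mean any joint distribution satisfying them. The contamination model adds

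B3. $Z$ is independent of $Y_1$ given $X$.

Let $P_j$ be the distribution of $Y$ given $X=j$, and define the verified measure $G_j(S)=\mathbb P\{Y\in S,V=1\mid X=j\}$. Writing $a\mu$ for the measure with density $a$ with respect to $\mu$, we have $G_j=v_jF$.

For finite measures on $[0,1]$, write $\nu\preceq\mu$ if $\nu=a\mu$ for some nondecreasing $a:[0,1]\to[0,1]$. This is a partial order. The identified set in the corruption model is
$$\mathcal F=\{H: H\text{ is a probability measure and }G_j\preceq H\text{ for all }j\}.$$
Indeed, given such an $H$, draw $Y_1$ from $H$, verify it with probability $dG_j/dH$, set $Z=V$, and draw $Y_0$ from the distribution of the unverified measurements. This reproduces the observed distribution.

Throughout, $M:[0,1]\to[0,1]$ is nondecreasing and the target is $\int M\,dF$. The choices $M(y)=y$ and $M(y)=\mathbf 1\{y>t\}$ give the mean and the distribution function.

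## 3. Sharp Bounds

### 3.1 Corruption with Verification

THEOREM 1. *Suppose A1, A2, A5, and B4 hold.*

*(i) There is a unique finite measure $\bar G$, determined by $G_1,\dots,G_k$, such that for every finite measure $\mu$,*
$$G_j\preceq\mu\text{ for all }j\iff\bar G\preceq\mu .$$

*(ii) Let $\bar g=\bar G[0,1]$ and $\bar F=\bar G/\bar g$. The identified set for $\int M\,dF$ is $[\lambda,u]$, where*
$$\lambda=\int M\,d\bar G+M(0)(1-\bar g),\qquad u=\int M\,d\bar F .$$

*(iii) If $F$ has a positive density and each $\ell_j=\log v_j$ is absolutely continuous on $[0,1]$, then $\bar G=\bar vF$, where*
$$\bar v(y)=\max_jv_j(1)\,\exp\Big\{-\int_y^1\min_j\ell_j'(t)\,dt\Big\}.\tag{1}$$

PROOF. (i) Put $G=\sum_jG_j$ and $\eta_j=dG_j/dG$. Let $\mathcal A$ consist of the $G$-a.e. positive functions $a$ such that every $a\eta_j$ agrees $G$-a.e. with a nondecreasing function into $[0,1]$. If $G_j=a_j\mu$ with each $a_j$ nondecreasing into $[0,1]$, then $a=\sum_ja_j$ belongs to $\mathcal A$, because $a\eta_j=a_j$. In particular $\mathcal A$ is nonempty. It is bounded by $k$ and closed under maxima and increasing limits. Maximizing $\int a\,dG$ therefore produces an a.e. greatest element $\bar a$.

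Define $\bar G=G/\bar a$. Then $G_j=(\bar a\eta_j)\bar G$, and $\bar G\le F$ is finite. So $G_j\preceq\bar G$, and transitivity gives one implication.

For the other, take $\mu$, $a_j$, and $a$ as above, and put $q=\bar a/a$. Choose a set $S$ of full $G$-measure on which $a>0$, $q\ge1$, and every $qa_j$ is nondecreasing and at most one. For $y\in S$ define
$$q^*(y)=\sup\{q(t):t\in S,\ t\ge y\}.$$
For $t\ge y$ in $S$ we have $q(t)a_j(y)\le q(t)a_j(t)\le1$, so $q^*a_j\le1$. Now let $y<y'$ lie in $S$. If $y\le t\le y'$, then
$$q(t)a_j(y)\le q(t)a_j(t)\le q(y')a_j(y')\le q^*(y')a_j(y').$$
If $t>y'$, then $q(t)a_j(y)\le q^*(y')a_j(y')$ directly. Hence $q^*a_j$ is nondecreasing on $S$, and $q^*a\in\mathcal A$.

Maximality of $\bar a$ forces $q=q^*$ a.e., and $q^*$ is nonincreasing. Thus $\bar G=w\mu$, where $w=1/q^*$ a.e. on $\{a>0\}$ and $w=0$ on the initial segment $\{a=0\}$. So $\bar G\preceq\mu$. Uniqueness follows from antisymmetry of the order.

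(ii) If $H\in\mathcal F$, then $\bar G=wH$ with $w$ nondecreasing into $[0,1]$. Therefore
$$\int M\,dH=\int M\,d\bar G+\int M(1-w)\,dH\ge\lambda .$$
Two nondecreasing functions have nonnegative covariance, so $\int Mw\,dH\ge\bar g\int M\,dH$. This says $\int M\,dH\le u$. For $1\le c\le1/\bar g$, the measure $c\bar G$ plus an atom of size $1-c\bar g$ at zero belongs to $\mathcal F$. These measures produce every value in $[\lambda,u]$.

(iii) Let $d_j=\ell_j'-\min_l\ell_l'\ge0$. The function $v_j/\bar v$ has logarithmic derivative $d_j$ and is at most one at $y=1$. So $G_j\preceq\bar vF$. By (i), $\bar G=w\bar vF$ and $G_j=a_j\bar G$, with $w$ and $a_j$ nondecreasing into $[0,1]$. For right-continuous versions, $a_jw=v_j/\bar v$ throughout $(0,1)$. The measure $d\log w$ is thus at most $d_j(y)\,dy$ for every $j$. Since $\min_jd_j=0$, $w$ is constant. Finally, $w\ge\max_jv_j/\bar v$, which tends to one as $y\to1$. □

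REMARK 1. The $k$ laboratories are equivalent to a single laboratory with verified measure $\bar G$. If $v_j$ is read as the distribution function of a random detection limit, then $v_j=\bar v\,a_j$ expresses that limit as the maximum of two independent limits. One has a distribution common to all laboratories and the other is specific to laboratory $j$. Pooling removes the specific part completely.

### 3.2 Contamination with Verification

The same pooled measure governs the contamination model. Let $\sigma_j$ be the essential supremum of $dG_j/d\bar G$.

THEOREM 2. *If B3 also holds, the identified set for $F$ is*
$$\{\mu/\mu[0,1]:\ \bar G\preceq\mu\ \text{ and }\ \sigma_j\mu\le P_j\text{ for all }j\}.$$
*It contains $\bar F$, so $u$ remains the sharp upper bound.*

PROOF. A distribution $H$ is compatible with the data if and only if $G_j\preceq\pi_jH\le P_j$ for some numbers $\pi_j$. For necessity, take $\pi_j=\mathbb P\{Z=1\mid X=j\}$. For sufficiency, select independently of $Y_1$ with probability $\pi_j$, verify a selected value with probability $dG_j/d(\pi_jH)$, and draw $Y_0$ from the normalized remainder $P_j-\pi_jH$.

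Given a compatible $H$, write $\bar G=wH$ and $G_j=a_j\bar G$. Let $w^*$ be the essential supremum of $w$ under $H$. Both $a_j$ and $w$ are nondecreasing and $a_jw\le\pi_j$ a.e., so $\sigma_jw^*\le\pi_j$. Hence $\mu=w^*H$ has the stated properties. Conversely, those properties give $G_j\preceq\sigma_j\bar G\preceq\sigma_j\mu\le P_j$, so we may take $\pi_j=\sigma_j\mu[0,1]$. Some $\mu$ qualifies, and $\bar G\le\mu$, so $\bar G$ also qualifies. □

## 4. Inference, Asymptotics, and Optimality

We observe $k$ independent random samples, one of size $n$ from each laboratory. Let $\hat G_j(S)$ be the fraction of sample $j$ that is verified and falls in $S$. Fix $\alpha\in(0,1)$.

### 4.1 Confidence Bounds by Linear Programming

A *grid interval* is an interval $(s,t]\subset[0,1]$ whose endpoints are multiples of $1/n$, read as $[0,t]$ when $s=0$. Write $I\le J$ if each endpoint of $I$ is at most the corresponding endpoint of $J$. The intervals may overlap. Every $H\in\mathcal F$ satisfies
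$$H(J)G_j(I)\le H(I)G_j(J)\quad\text{for }I\le J,\qquad G_j(I)\le H(I).\tag{2}$$
To see the first inequality, write $G_j=aH$ and integrate $a(y')-a(y)$ over $I\times J$. The square $(I\cap J)^2$ contributes zero, and $y\le y'$ everywhere else.

These inequalities are linear in $H$. Define
$$\delta=\sqrt{\frac{\log(kn(n+1)/\alpha)}{n}},\qquad G_j^{\pm}(I)=\Big(\sqrt{\hat G_j(I)}\pm\delta\Big)_+^2 .$$
Let $\hat{\mathcal F}$ be the set of probability measures $H$ such that, for all $j$ and all grid intervals $I\le J$,
$$H(J)G_j^-(I)\le H(I)G_j^+(J),\qquad G_j^-(I)\le H(I).\tag{3}$$
Let $\hat\lambda$ and $\hat u$ be the infimum and supremum of $\int M\,dH$ over $\hat{\mathcal F}$, with $\hat\lambda=1$ and $\hat u=0$ if the set is empty. Each is the value of a linear program in the $n$ cell probabilities, with $O(kn^4)$ constraints.

THEOREM 3. *(i) In every model and for every $n$, $\mathbb P\{\mathcal F\subset\hat{\mathcal F}\}\ge1-\alpha$. On this event $[\lambda,u]\subset[\hat\lambda,\hat u]$ for all $M$.*

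*(ii) In every model, if $M$ is continuous, then $(\hat u-u)_+$ and $(\lambda-\hat\lambda)_+$ tend to zero in probability.*

*(iii) If the assumptions fail and the verified measures on $[0,1]$ are such that $\mathcal F=\emptyset$, then $\mathbb P\{\hat{\mathcal F}=\emptyset\}\to1$.*

PROOF. See the appendix. □

REMARK 2. Sherman (2002) suggests using disagreement between laboratories as a specification test. Rejecting when (3) is infeasible is such a test for A5 and B4. It has level $\alpha$ in finite samples and is consistent against every observable violation.

### 4.2 Rates of Convergence

Fix $\beta\ge1$ and $L\ge5$, and put $r=\lceil\beta\rceil-1$. Let $\mathcal P(\beta,L)$ be the class of models satisfying the following conditions.

S1. $F$ has a density with values in $[1/L,L]$.

S2. Each $\ell_j=\log v_j$ has derivatives of orders $0,\dots,r$ bounded in absolute value by $L$, and $|\ell_j^{(r)}(y)-\ell_j^{(r)}(y')|\le L|y-y'|^{\beta-r}$.

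The density of $F$ need not be continuous. The slopes $\ell_j'$ may cross infinitely often, touch, or coincide on intervals. Recall that $\gamma=(\beta-1)/(2\beta+1)$.

THEOREM 4. *Let $\beta>1$. There is a constant $C$ such that for all large $n$ and every model in $\mathcal P(\beta,L)$, with probability at least $1-n^{-6}$,*
$$\hat u-u\le C\Big(\frac{\log n}{n}\Big)^{\min\{\gamma,\,2/5\}},\qquad\lambda-\hat\lambda\le C\Big(\frac{\log n}{n}\Big)^{\min\{\gamma,\,1/3\}}$$
*simultaneously for all $M$.*

PROOF. See the appendix. □

REMARK 3. Here is an informal account of the thresholds. Formula (1) follows the laboratory with the smallest slope and changes laboratories where slopes cross. Suppose the difference of two slopes has derivative of size $\kappa$ at a crossing. Comparing the laboratories on a window of width $h$ costs about $\kappa h^2+(nh)^{-1/2}$, which is at best $\kappa^{1/5}n^{-2/5}$. Under S2, $N$ evenly spaced crossings have $\kappa$ at most of order $N^{2-\beta}$. Their total cost is
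$$N^{(7-\beta)/5}\,n^{-2/5}.$$
For $\beta<7$ the worst case is many shallow crossings, and for $\beta>7$ it is a single crossing. The lower bound also involves the factor $\max_jv_j(1)$, which cancels from $u$. At the endpoint the slopes need not agree, so the cost there is $h+(nh)^{-1/2}$, or $n^{-1/3}$.

### 4.3 Optimality

A statistic $\tilde u$ is an *honest upper bound* if $\mathbb P\{\int M\,dF\le\tilde u\}\ge1-\alpha$ in every model. Honest lower bounds $\tilde\lambda$ are defined likewise. They may depend on $M$, $\beta$, and $L$. In this subsection $M$ is fixed and is not constant on $(0,1)$. Put
$$\Delta_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\gamma}\quad\text{if }\beta>1,\qquad\Delta_n=1\quad\text{if }\beta=1.$$

THEOREM 5. *There is $c>0$ such that for all large $n$ and all honest bounds,*
$$\sup_{\mathcal P(\beta,L)}\mathbb P\big\{\tilde u-u\ge c\max(\Delta_n,n^{-2/5})\big\}\ge\frac{1-\alpha}2,$$
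$$\sup_{\mathcal P(\beta,L)}\mathbb P\big\{\lambda-\tilde\lambda\ge c\max(\Delta_n,n^{-1/3})\big\}\ge\frac{1-\alpha}2 .$$
*The terms $n^{-2/5}$ and $n^{-1/3}$ are incurred at one fixed model in which every $\ell_j$ is a polynomial.*

PROOF. See the appendix. □

Theorems 4 and 5 agree to within a factor of $\log n$. The next result shows that the ceilings $2/5$ and $1/3$ are due to honesty, since estimators can pass them.

THEOREM 6. *(i) If $\beta>1$, there are estimators of $\lambda$ and $u$, depending on $\beta$ and $L$, whose errors are $O_p((\log n/n)^\gamma)$ uniformly over $\mathcal P(\beta,L)$.*

*(ii) If $\beta\ge1$, there is $c>0$ such that for all large $n$, every estimator of $\lambda$ or of $u$ has error at least $c\Delta_n$ with probability at least $1/3$ in some model in $\mathcal P(\beta,L)$. In particular, no estimator is uniformly consistent over Lipschitz verification curves.*

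PROOF. See the appendix. □

REMARK 4. Everything in Theorems 4, 5, and 6 about $u$ remains true if all models are required to satisfy B3. The sharp upper bound is unchanged by Theorem 2, and the models used in the impossibility proofs have $Z\equiv1$.

## 5. An Example

Let $F$ be uniform on $\{0,\tfrac12,1\}$. Suppose two laboratories verify these three values with probabilities $(\tfrac1{10},1,1)$ and $(\tfrac1{10},\tfrac1{10},1)$. Then $G_1=(1,10,10)/30$ and $G_2=(1,1,10)/30$.

Intersecting the monotonicity bounds across laboratories, as in Remark 3 of Sherman (2002), places the mean in $[1/2,5/7]$. One can go further by requiring that $H\ge\max(G_1,G_2)$ and that both verified distributions stochastically dominate $H$. The distribution $(7,37,40)/84$ meets all these requirements, and its mean is $39/56\approx0.70$.

Now apply (2). It gives $H\{1\}\ge1/3$. Laboratory 1 gives $H\{\tfrac12\}\ge H\{1\}$, and laboratory 2 gives $H\{0\}\ge H\{\tfrac12\}$. Hence $H=F$. The distribution is point identified, although each laboratory fails to verify nine tenths of the zeros.

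## 6. Summary and Open Questions

Under random assignment and monotone verification, several laboratories are equivalent to one that retains only their common verification bias. A linear program turns this fact into finite-sample confidence bounds and a specification test. The confidence bounds attain the best honest exponent at every smoothness level $\beta>1$. That exponent equals the best estimation exponent through seven derivatives for the upper bound and through four for the lower bound.

We have not determined the exact logarithmic factors. Han, Jiao, and Mukherjee (2020) discuss a related logarithmic gap for the $L_1$ norm over Hölder classes. Our rates, unlike our coverage result, require verification probabilities bounded away from zero. Finally, Theorem 2 characterizes the lower bound under contamination, but we have not found its rate. In that model $\hat\lambda$ is valid and may be conservative.

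## APPENDIX

Positive constants $c$ and $C$ depend only on $k,\alpha,\beta,L$, and also on $M$ in the impossibility proofs. Except in Theorem 3(i), $n$ is taken large. We write $|I|$ for the length of $I$.

For $m=1,2$, let $E_m$ be the event that $|\hat G_j(I)^{1/2}-G_j(I)^{1/2}|\le m\delta$ for all $j$ and all grid intervals $I$. The Kullback–Leibler divergence between Bernoulli distributions with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. Chernoff's bound therefore gives $\mathbb P\{|\sqrt{\hat p}-\sqrt p|\ge t\}\le2e^{-nt^2}$ for a binomial proportion $\hat p$. There are $n(n+1)/2$ grid intervals, so
$$\mathbb P(E_1)\ge1-\alpha,\qquad\mathbb P(E_2)\ge1-n^{-6}.$$
Let $\mathcal H_n$ be the nonrandom set defined by (3) with $(\sqrt{G_j(I)}\pm3\delta)_+^2$ in place of $G_j^\pm(I)$. On $E_2$ we have $\hat{\mathcal F}\subset\mathcal H_n$.

PROOF OF THEOREM 3. On $E_1$ we have $G_j^-\le G_j\le G_j^+$, so (2) implies (3). This proves (i).

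By weak compactness, (ii) and (iii) follow if every weak subsequential limit $H$ of measures $H_n\in\mathcal H_n$ belongs to $\mathcal F$. Take nested finite partitions of $[0,1]$ into intervals, with mesh tending to zero, whose interior cut points are not atoms of $H$ or of any $G_j$. Fix one partition, round its cut points to the grid, and let $n\to\infty$. This shows that $H$ satisfies (2) on the cells of that partition. It follows that $G_j\le H$, and that $G_j(I)/H(I)$ is nondecreasing along the cells with $H(I)>0$. By martingale convergence these step functions tend $H$-a.e. to $dG_j/dH$. So $G_j\preceq H$. □

We turn to Theorem 4. Define
$$b=\delta^{2/(2\beta+1)},\qquad\epsilon=b^{\beta-1}=\delta^{2\gamma},\qquad h_0=\min\{b,\delta^{2/5}\}.$$
Then $\delta/\sqrt b=b^\beta$. If $1<\beta\le7$, we also have $h_0\ge\delta^{2/3}$ and $\delta/\sqrt{h_0}\le\epsilon$. As before, $a_j=v_j/\bar v$ and $d_j=(\log a_j)'=\ell_j'-\min_l\ell_l'$.

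A *schedule* consists of points $0=z_0<z_1<\dots<z_{m+1}=1$ and laboratories $j_0,\dots,j_m$, with $j_i$ assigned to $[z_i,z_{i+1}]$. We call $z_1,\dots,z_m$ its switches. Write $d(y)=d_{j_i}(y)$ on $(z_i,z_{i+1})$, and $g_i=\ell_{j_i}'-\ell_{j_{i-1}}'$. All integrals below are restricted to $[0,1]$.

LEMMA 1A. *Let $1<\beta\le7$. Every model in $\mathcal P(\beta,L)$ admits a schedule and widths $h_1,\dots,h_m\in[h_0,b]$ such that*

*(a) $\int_0^1d(y)\,dy\le C\epsilon$;*

*(b) every interval of length $b$ contains at most $C$ switches;*

*(c) $\int_{|y-z_i|\le2h_i}|g_i(y)|\,dy\le C\delta/\sqrt{h_i}$ for each $i$, and $\sum_{i=1}^m\delta/\sqrt{h_i}\le C\epsilon$.*

PROOF. Choose a schedule minimizing $\int_0^1d(y)\,dy+mb^\beta$. A minimizer exists: only finitely many $m$ can compete, the cost is continuous in the switches when they are allowed to coincide, and deleting an empty piece lowers the cost. Differentiating in $z_i$ gives $g_i(z_i)=0$.

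Let $W$ be a closed interval of length at most $b$. On $W$, each $\ell_j'$ is within $Lb^{\beta-1}$ of a polynomial of degree at most $r-1$. Following the smallest of these polynomials gives a schedule on $W$ with at most $C$ switches and with $d\le2Lb^{\beta-1}$. Substitute it into the minimizer on $W$, adding at most two switches at the ends. The cost cannot fall. So for the minimizer,
$$\int_Wd(y)\,dy+b^\beta\,\#\{1\le i\le m:z_i\in W\}\le Cb^\beta .$$
This proves (b). Summing over a cover of $[0,1]$ proves (a) and shows that $m\le C/b$.

If $\beta\le2$, then $|g_i(y)|\le2L|y-z_i|^{\beta-1}$, and (c) holds with $h_i=b$.

Suppose $\beta>2$, so that $r\ge2$. For each unordered pair of laboratories, list the switches between them as $\zeta_1<\dots<\zeta_N$. If $z_i=\zeta_p$, define
$$b_i=\max\{b,\ \zeta_{p+r-1}-\zeta_p\}\quad\text{if }p+r-1\le N,\qquad b_i=1\quad\text{otherwise.}$$
For each pair, the spans $\zeta_{p+r-1}-\zeta_p$ sum to at most $r$, and the second case occurs at most $r$ times. Hence $\sum_ib_i\le mb+rk^2\le C$.

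We claim that
$$|g_i'(y)|\le Cb_i^{\beta-2}\quad\text{for }|y-z_i|\le2b_i.\tag{4}$$
When $b_i=1$ this follows from S2. Otherwise $g_i$ has $r$ distinct zeros within distance $b_i$ of $z_i$. By Rolle's theorem, each of $g_i',\dots,g_i^{(r-1)}$ has a zero there. The Hölder condition gives $|g_i^{(r-1)}|\le Cb_i^{\beta-r}$ on the range in (4). Integrating $r-2$ times, each time from a zero, proves the claim.

Set $h_i=(\delta b_i^{2-\beta})^{2/5}$. Since $b\le b_i\le1$, we have $\delta^{2/5}\le h_i\le b$. By (4) and $g_i(z_i)=0$, the integral in (c) is at most $Cb_i^{\beta-2}h_i^2=C\delta/\sqrt{h_i}$. Finally, because $\beta\le7$,
$$\delta/\sqrt{h_i}=b^\beta(b_i/b)^{(\beta-2)/5}\le b^{\beta-1}b_i .$$
Summing over $i$ completes the proof. □

LEMMA 2A. *Let $1<\beta\le7$, let the model belong to $\mathcal P(\beta,L)$, and let $H\in\mathcal H_n$. Put $\rho(I)=H(I)/\bar G(I)$. If $A\le B$ are disjoint grid intervals of length at least $\delta$, then*
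$$\rho(B)\le\rho(A)\exp\Big\{C\Big(\epsilon+\frac{\delta}{\sqrt{|A|}}+\frac{\delta}{\sqrt{|B|}}\Big)\Big\}.$$

PROOF. A grid interval longer than $h_0$ can be cut into grid intervals with lengths in $[h_0/3,h_0]$. Its value of $\rho$ is a weighted average of theirs, and $\delta/\sqrt{h_0}\le\epsilon$. We may therefore assume that $|A|,|B|\le h_0$.

*Step 1: a chain of intervals from $A$ to $B$.* Define $W(y,w)=(y-yw,\ y+(1-y)w]$. This is a subinterval of $[0,1]$ of length $w$ whose closure contains $y$. Write $A=W(y,|A|)$ and $B=W(y',|B|)$, so that $y\le y'$.

Take the schedule of Lemma 1A. Let $y_1<\dots<y_{q-1}$ be its switches in $(y,y')$, and let $w_1,\dots,w_{q-1}$ be their widths. Put $(y_0,w_0)=(y,|A|)$ and $(y_q,w_q)=(y',|B|)$. Let $l_i$ be the laboratory assigned to $[y_i,y_{i+1}]$. Define $I_i=(s_i,t_i]$ by
$$s_i=\max_{p\le i}\,(y_p-y_pw_p),\qquad t_i=\min_{p\ge i}\,(y_p+(1-y_p)w_p).$$
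Then $I_0\le\dots\le I_q$ and $I_i\subset W(y_i,w_i)$. Also $I_0=A$ and $I_q=B$, because $A\le B$ and every intermediate width is at least $h_0\ge\max(w_0,w_q)$.

Let $p\le i\le p'$ attain the two extremes in the definition of $I_i$, and let $w=\min(w_p,w_{p'})$. Then
$$|I_i|\ge(y_{p'}-y_p)+(1-y_{p'}+y_p)\,w\ge w .$$
Both $y_p$ and $y_{p'}$ lie in $[s_i,t_i]$, and hence within $b$ of $y_i$. By Lemma 1A(b), each index serves as $p$ or $p'$ for at most $C$ values of $i$. By Lemma 1A(c),
$$\sum_{i=0}^q\frac\delta{\sqrt{|I_i|}}\le C\sum_{p=0}^q\frac\delta{\sqrt{w_p}}\le C\Big(\epsilon+\frac\delta{\sqrt{|A|}}+\frac\delta{\sqrt{|B|}}\Big).\tag{5}$$
Round all endpoints up to the grid. This preserves the ordering and leaves $A$ and $B$ unchanged. Since $n\delta\to\infty$, (5) still holds, and $I_i$ stays within distance $2w_i$ of $y_i$.

*Step 2: multiplying the constraints.* We have $G_j(I)\ge c|I|$. So for $|I|\ge\delta/2$,
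$$(\sqrt{G_j(I)}\pm3\delta)^2=G_j(I)\exp\{O(\delta/\sqrt{|I|})\}.$$
Apply the first constraint defining $\mathcal H_n$ to $I_i\le I_{i+1}$ and laboratory $l_i$, for $i=0,\dots,q-1$ in turn. This gives
$$\rho(B)\le\rho(A)\,Q\,\exp\Big\{C\sum_{i=0}^q\frac\delta{\sqrt{|I_i|}}\Big\},\qquad Q=\frac{\bar G(A)}{G_{l_0}(A)}\cdot\prod_{i=1}^{q-1}\frac{G_{l_{i-1}}(I_i)}{G_{l_i}(I_i)}\cdot\frac{G_{l_{q-1}}(B)}{\bar G(B)} .$$
By (5), it remains to show that $\log Q\le C\epsilon$.

*Step 3: bounding $Q$.* The $i$th middle factor is a weighted average of $a_{l_{i-1}}/a_{l_i}$ over $I_i$. The logarithmic derivative of this ratio is $\ell_{l_{i-1}}'-\ell_{l_i}'$. By Lemma 1A(c), replacing every such average by the value at $y_i$ changes $\log Q$ by at most $C\epsilon$ in total.

The ratio $G_{l_0}(A)/\bar G(A)$ is a weighted average of $a_{l_0}$ over $A$. Almost everywhere on $A$ we have $d_{l_0}\le d+\sum|g_i|$, where the sum runs over the switches $z_i$ in the closure of $A$. Since $|A|\le h_0$, Lemma 1A(a) and (c) give $\int_Ad_{l_0}\le C\epsilon$. So this average may be replaced by $a_{l_0}(y_0)$ at a cost of $C\epsilon$ in $\log Q$. The same argument applies to $B$.

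After these replacements $Q$ becomes
$$\prod_{i=0}^{q-1}\frac{a_{l_i}(y_{i+1})}{a_{l_i}(y_i)}=\exp\int_y^{y'}d(t)\,dt\le e^{C\epsilon},$$
by Lemma 1A(a). □

PROOF OF THEOREM 4. For $\beta>7$ we have $\mathcal P(\beta,L)\subset\mathcal P(7,L)$, and $\gamma=2/5$ at $\beta=7$. So assume $\beta\le7$. Work on $E_2$ and let $H\in\mathcal H_n$. The densities of $\bar G$ and $\bar F$ lie between two positive constants.

*Upper bound.* Let $t\in[\epsilon,1-\epsilon]$ be a grid point, and put $A=[0,t]$ and $B=(t,1]$. Lemma 2A gives $H(B)\bar F(A)\le e^\omega H(A)\bar F(B)$, where $\omega=C(\epsilon+\delta/\sqrt{t(1-t)})=o(1)$. Therefore
$$H(B)-\bar F(B)=H(B)\bar F(A)-H(A)\bar F(B)\le(e^\omega-1)H(A)\bar F(B).$$
If the left side is positive, then $H(A)\le\bar F(A)$, and the right side is at most $C\omega\,t(1-t)\le C\epsilon$. Monotonicity and the bounded density of $\bar F$ extend the inequality $H(B)\le\bar F(B)+C\epsilon$ to every interval $B$ containing $1$. Integrating over the level sets of $M$ gives $\int M\,dH\le u+C\epsilon$.

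*Lower bound.* Put $\epsilon'=\max\{\epsilon,\delta^{2/3}\}$. Let $B=(s,1]$ be a grid interval with length in $[\delta^{2/3},2\delta^{2/3}]$. By (1), $a_j(1)=1$ for some $j$, and so $G_j(B)\ge e^{-C|B|}\bar G(B)$. The second constraint defining $\mathcal H_n$ now gives $\rho(B)\ge\exp(-C\delta^{2/3})$. For a grid interval $A=(t,s]$ of length at least $\delta$, Lemma 2A yields
$$H(A)\ge\bar G(A)\exp\{-C(\epsilon'+\delta/\sqrt{|A|})\}\ge\bar G(A)-C\epsilon' .$$
Since $\bar G$ has a bounded density, it follows that $H(U)\ge\bar G(U)-C\epsilon'$ for every interval $U$ containing $1$. Integrating over the level sets of $M-M(0)$ gives $\int M\,dH\ge\lambda-C\epsilon'$.

The theorem follows because $\delta^2$ is of order $\log n/n$. □

The impossibility proofs use one published fact (Cai and Low, 2011, Lemma 1, combined with Bernstein's theorem on polynomial approximation of $|\theta|$). For every even $K\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $K$ and for which
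$$\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0\ge c/K.\tag{6}$$

LEMMA 3A. *Let $\beta\ge1$ and let $M$ be nonconstant on $(0,1)$. For each large $n$ there are priors $\Pi_0,\Pi_1$ on $\mathcal P(\beta,L)$, and numbers with $u_0-u_1\ge c\Delta_n$ and $\lambda_1-\lambda_0\ge c\Delta_n$, such that:*

*(a) under $\Pi_i$, $u=u_i+o_p(\Delta_n)$ and $\lambda=\lambda_i+o_p(\Delta_n)$;*

*(b) the total variation distance between the two marginal distributions of the data tends to zero.*

PROOF. Let $F$ be uniform, $Z\equiv1$, and $v_2=\dots=v_k=v_0$, where $v_0(y)=e^{y-3}$. Let $\psi$ be a smooth function supported in $(0,1)$ that increases from $0$ to $1$ and then decreases to $0$. For $\theta\in[-1,1]^N$ put
$$v_1=v_0(1+\phi),\qquad\phi(y)=\tau\sum_{p=1}^N\theta_p\,\psi(Ny-p+1),\qquad\tau=c_0N^{-\beta}.$$
For a small constant $c_0$, $v_1$ is increasing and the model belongs to $\mathcal P(\beta,L)$.

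Under $\Pi_i$ let the $\theta_p$ be independent with distribution $\nu_i$. If $\beta>1$, take $N=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$, $K=2\lceil4\log n\rceil$, and the measures in (6). If $\beta=1$, take $N=n$ and let $\nu_i$ be the point mass at $i$.

(a) By (1), $\bar v=v_0e^R$, where $R(y)$ is the integral over $[y,1]$ of the negative part of $(\log(1+\phi))'$. A complete block contributes $|\log(1+\tau\theta_p)|=\tau|\theta_p|+O(\tau^2)$. Since $N\tau^2\le\tau$, Kolmogorov's maximal inequality gives, under $\Pi_i$,
$$\sup_y|R(y)-s_i(1-y)|=O_p(\tau\sqrt N)=o_p(\Delta_n),\qquad s_i=\tau N\int|\theta|\,d\nu_i\in[0,1].$$
Moreover $s_1-s_0\ge c\Delta_n$.

Let $u(s)$ and $\lambda(s)$ be the bounds computed from the density $v_0(y)e^{s(1-y)}$ for $\bar G$. For $s\in[0,1]$,
$$u'(s)=-\mathrm{Cov}_s(M(Y),Y)\le-c,\qquad\lambda'(s)=\int(M(y)-M(0))(1-y)v_0(y)e^{s(1-y)}\,dy\ge c,$$
where the covariance is under the normalized density. Both bounds are Lipschitz in $R$ for the supremum norm on bounded sets. So (a) holds with $u_i=u(s_i)$ and $\lambda_i=\lambda(s_i)$.

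(b) Only laboratory 1 matters. Relative to $\theta_p=0$, the likelihood ratio for block $p$ is $\prod_{i=1}^n(1+\theta_p\xi_i)$, where
$$\xi_i=\tau\,\psi(NY_i-p+1)\,\frac{V_i-v_0(Y_i)}{1-v_0(Y_i)} .$$
Under $\theta=0$ the $\xi_i$ are independent, with mean zero and variance at most $\tau^2/N$. If $\beta=1$, the Kullback–Leibler divergence between the two samples is at most $n\tau^2\to0$, which proves (b).

If $\beta>1$, expand the product as $\sum_m\theta_p^me_m$, where $e_m$ is the $m$th elementary symmetric polynomial in the $\xi_i$. These polynomials are orthogonal, and
$$\mathbb Ee_m^2\le\binom nm(\tau^2/N)^m\le(\log n)^m/m! .$$
Terms with $m\le K$ cancel between the two priors. Given the outcomes $Y_i$, whose distribution does not involve $\theta$, the blocks are independent under each prior. Summing over blocks and applying the Cauchy–Schwarz inequality bounds the total variation distance by
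$$N\Big(\sum_{m>K}\frac{(\log n)^m}{m!}\Big)^{1/2}\le N\Big(\sum_{m>K}e^{-m}\Big)^{1/2}\le Nn^{-4}\to0 .\qquad\square$$

PROOF OF THEOREM 5. By Theorem 1, every model is observationally equivalent to one with $\int M\,dF=u$, and to one with $\int M\,dF=\lambda$. So honesty implies $\mathbb P\{\tilde u\ge u\}\ge1-\alpha$ and $\mathbb P\{\tilde\lambda\le\lambda\}\ge1-\alpha$ in every model.

*The term $\Delta_n$.* Under $\Pi_0$, the event $\tilde u\ge u_0-(u_0-u_1)/3$ has probability at least $1-\alpha-o(1)$. By Lemma 3A(b) the same is true under $\Pi_1$. Under $\Pi_1$ we also have $u\le u_1+(u_0-u_1)/3$ with probability tending to one. Hence $\tilde u-u\ge c\Delta_n$ with probability at least $1-\alpha-o(1)$ in some model. The argument for $\tilde\lambda$ is the same.

For the other two terms, fix the model with $F$ uniform, $Z\equiv1$, and
$$\ell_1(y)=y-3-\chi(y),\qquad\ell_j(y)=y-3\ \ (j\ge2),\qquad\chi(y)=\tfrac12(y-\tfrac12)^2 .$$
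It belongs to $\mathcal P(\beta,L)$ for every $\beta$. By (1), $\log\bar v(y)=y-3+\chi(1)-\chi(\max\{y,\tfrac12\})$.

*The term $n^{-2/5}$.* For small $h$, replace $\chi$ by $\max\{\chi,h^2/2\}$. The curves remain increasing. The function $\log\bar v$ falls by $h^2/2$ on $[0,\frac12]$, is unchanged on $[\frac12+h,1]$, and changes by at most $h^2/2$ in between. So $u$ increases by
$$\tfrac12h^2\,\mathrm{Cov}_{\bar F}\big(M(Y),\mathbf 1\{Y>\tfrac12\}\big)+O(h^3)\ge ch^2 .$$
The Kullback–Leibler divergence between the samples is at most $Cnh^5$. Take $h$ to be a small multiple of $n^{-1/5}$, so that the total variation distance is at most $(1-\alpha)/2$. Honesty in the modified model then gives $\mathbb P\{\tilde u\ge u+ch^2\}\ge(1-\alpha)/2$ in the fixed model.

*The term $n^{-1/3}$.* For $j\ge2$ and $y>1-h$, subtract $\chi(y)-\chi(1-h)$ from $\ell_j(y)$. The curves remain increasing and $\min_j\ell_j'$ is unchanged. The factor $\max_jv_j(1)$ is multiplied by $e^{-h(1-h)/2}$, and hence so is $\lambda-M(0)>0$. Thus $\lambda$ falls by at least $ch$. The divergence is at most $Cnh^3$. Take $h$ to be a small multiple of $n^{-1/3}$ and conclude as before. □

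PROOF OF THEOREM 6. For (ii), suppose an estimator of $u$ had error below $(u_0-u_1)/3$ with probability at least $2/3$ in every model of the class. By Lemma 3A(a), it would yield a test between the priors with error probabilities summing to at most $2/3+o(1)$. This contradicts Lemma 3A(b). The same argument applies to $\lambda$.

For (i), select any model in $\mathcal P(\beta,L)$ whose verified measures $\tilde G_j$ satisfy $|\tilde G_j(I)^{1/2}-\hat G_j(I)^{1/2}|\le2\delta$ on all grid intervals, and report its sharp bounds. Report zero if there is no such model. On $E_2$ the true model qualifies. Since all densities are bounded, on that event
$$|G_j(I)-\tilde G_j(I)|\le C\delta\sqrt{|I|}+C/n\tag{7}$$
for every interval $I$.

Let $G=\sum_jG_j$ and $\eta_j=v_j/\sum_lv_l$, and define $\tilde G$ and $\tilde\eta_j$ likewise. The functions $\eta_j$ and $\tilde\eta_j$ are bounded away from zero and have Hölder norms of order $\beta$ at most $C$. For $q=\eta_j-\tilde\eta_j$ we have
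$$q\,dG=d(G_j-\tilde G_j)-\tilde\eta_j\,d(G-\tilde G).$$
Let $W$ be an interval of length $b$, and put $S=\sup_W|q|+b\sup_W|q'|$. Multiply the last display by $q$, integrate by parts over $W$, and apply (7). This gives
$$\int_Wq^2\,dG\le CS\delta\sqrt b=CSb^{\beta+1}.$$
On the other hand, Taylor approximation and the equivalence of norms on polynomials of degree at most $r$ give
$$S^2\le C\Big(b^{-1}\int_Wq^2\,dy+b^{2\beta}\Big).$$
The density of $G$ is bounded below, so $S^2\le C(Sb^\beta+b^{2\beta})$. Hence $S\le Cb^\beta$, and $|q|+|q'|\le Cb^{\beta-1}$ on $[0,1]$.

Formula (1) can be rewritten as
$$\frac{d\bar G}{dG}(y)=\max_j\eta_j(1)\exp\Big\{-\int_y^1\min_j(\log\eta_j)'(t)\,dt\Big\}.$$
This function is bounded and Lipschitz, and it differs from its counterpart in the selected model by at most $Cb^{\beta-1}$. By (7) and one more integration by parts, the two pooled measures differ by at most $C(b^{\beta-1}+\delta)\le Cb^{\beta-1}$ on every interval. Their total masses are bounded away from zero. Integrating over the level sets of $M$ shows that both reported bounds have error at most $Cb^{\beta-1}$, which is of order $(\log n/n)^\gamma$. □
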